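# A Sharp Threshold for Varying the Number of Primal Steps in Distributed Primal-Dual Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed primal-dual method of Mansoori and Wei takes a predetermined number $T$ of primal steps, with one frozen gradient, between dual updates. We ask whether this number may change during a run. For $m$-strongly convex objectives and primal stepsize $\alpha$, we show that the largest relative variation $(T_2-T_1)/(T_2+T_1)$ that is safe on all networks is $\pi\sqrt{\alpha Tm}$, to leading order in the stepsize. Below it, every schedule converges linearly for every smooth strongly convex objective. Above it, a periodic schedule can diverge on quadratics. In particular, on every network, switching between $T$ and $T+1$ steps can cause divergence once $\alpha$ is small enough. Independent random counts have a different threshold, which we also determine. Finally, a dual stepsize proportional to the number of primal steps just taken gives linear convergence for all bounded schedules, and no other dependence on that number does so for all small stepsizes.

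## I. Introduction

Consider $n\ge2$ agents, placed on a connected undirected graph $\mathcal G(\mathcal V,\mathcal E)$, that seek

$$\tilde x^*=\arg\min_{\tilde x\in\mathbb R}\sum_{i=1}^n f_i(\tilde x).\tag{1}$$

Agent $i$ knows only $f_i$ and exchanges messages only with its neighbors. Giving each agent its own copy of the variable turns (1) into

$$\min_{x\in\mathbb R^n}\ f(x)=\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad x_i=x_j\ \ \forall (i,j)\in\mathcal E.\tag{2}$$

We use scalar variables to shorten the notation. The proofs carry over to vectors by taking Kronecker products with an identity matrix.

One group of methods for (2) reaches the exact solution with constant parameters. It includes EXTRA [3], DIGing [4] and primal-dual gradient methods [5]. EXTRA needs $O((\kappa+\chi)\log(1/\epsilon))$ iterations, where $\kappa$ and $\chi$ are the condition numbers of the objective and the network [6]. Exact worst-case rates for gradient tracking are studied in [7].

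A second group varies the balance between communication and computation. NEAR-DGD$^+$ increases the number of consensus rounds along the run [8], but has no dual variable. The primal-dual method of [9] updates different dual blocks at different prescribed rates. Closest to this paper, Mansoori and Wei [1], [2] take $T$ primal steps on an augmented Lagrangian per dual step and prove linear convergence for each fixed $T$. Their Lyapunov function depends on $T$.

Changing parameters have also been studied. The usual results for adaptive splitting methods require the changes to be summable [10], [11], or keep the ratio of the primal and dual stepsizes fixed [12]. Disagreement among agents about the dual variable can prevent convergence [13]. To our knowledge, no earlier result determines how much persistent variation in the length of the inner loop a primal-dual method can tolerate.

This question is natural for the method of [1]. Its inner loop needs only communication, so one would like to run it for as many rounds as the network delivers before a deadline. Let the counts range over $[T_1,T_2]$, and let $T$ be the harmonic mean of the endpoints. We prove the following.

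1. The threshold for $(T_2-T_1)/(T_2+T_1)$ over all networks is $\pi\sqrt{\alpha Tm}$, with a relative error that vanishes with the stepsize. For well-connected networks we find the exact improvement due to the spectral gap (Theorem III.5).
2. Variation of the same order is safe even when each agent has its own count (Theorem III.6).
3. A dual stepsize proportional to the count removes the restriction, and it is the only such rule (Theorem III.7).
4. For independent random counts and small $\alpha$, the mean-square threshold is $\operatorname{Var}T_k/(\mathbb ET_k)^2=2+2m/\rho$, where $\rho$ is the norm of the augmentation matrix (Theorem III.8).

The instability is parametric resonance, and our destabilizing schedule is the classical bang-bang pumping of an oscillator; see [14] for worst-case switching. The matching convergence proof must handle arbitrarily many modes, coupled by a nonlinear gradient. For this we construct a nonquadratic Lyapunov function using a corrector from averaging theory [15]. We also use a primal-dual cross term, as in [16]. The proportional rule is an analogue of the fixed ratio in [12]. It needs a separate proof because changing $T$ changes a matrix preconditioner as well as a stepsize.

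Section II states the algorithm, Section III analyzes it, Section IV evaluates the threshold in two settings, and Section V lists what remains open.

## II. Algorithm Development

Write the constraints of (2) as $Ax=0$, where $A$ is a possibly weighted edge-node incidence matrix. The augmented Lagrangian is

$$f(x)+\lambda'Ax+\tfrac12x'Bx.$$

We take $B=\beta A'A$, where $\beta$ is the dual stepsize. This is the choice used in all experiments of [1]. The null space of $B$ is spanned by the all-ones vector. Let $\rho$ and $s$ be its largest and smallest nonzero eigenvalues. The following assumptions hold throughout.

**Assumption 1.** Each $f_i$ is $m$-strongly convex and has an $L$-Lipschitz gradient.

**Assumption 2.** The primal stepsize satisfies $0<\alpha\le1/(2\rho)$.

We put

$$\kappa=L/m,\qquad \chi=\rho/s,\qquad \sigma=\min\{m,s\},\qquad \mu=\max\{m,s\}.$$

In terms of $y=A'\lambda$, the method with a variable inner loop is as follows.

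> **Algorithm 1.** Choose $x^0$ and set $y^0=0$. For $k=0,1,\dots$, set $x^{k,0}=x^k$ and compute
> $$x^{k,t+1}=x^{k,t}-\alpha\big(\nabla f(x^k)+y^k+Bx^{k,t}\big),\qquad t=0,\dots,T_k-1,$$
> $$x^{k+1}=x^{k,T_k},\qquad y^{k+1}=y^k+\theta_kBx^{k+1}.$$

The sequence of positive integers $T_k$ is the *schedule*. The symbols $T_1,T_2$ always denote two fixed counts, rather than terms of this sequence. The factor $\theta_k\in(0,1]$ scales the dual stepsize. The algorithm of [1] has $T_k\equiv T$ and $\theta_k\equiv1$. We write $\tau_k=\alpha T_k$.

Let $x^*$ solve (2) and let $y^*=-\nabla f(x^*)$. Both $y^*$ and every $y^k$ lie in the range of $B$. At iteration $k$, define

$$e=x^k-x^*,\quad v=y^k-y^*,\quad G=\nabla f(x^k)-\nabla f(x^*),\quad g=G-me.$$

Strong convexity, together with cocoercivity of the gradients of $f$ and $f-\frac m2\|\cdot\|^2$, gives

$$e'G\ge m\|e\|^2,\qquad e'G\ge\|G\|^2/L,\qquad e'g\ge\|g\|^2/L.\tag{3}$$

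A superscript $+$ denotes the next iterate, $\Delta$ denotes the change over one outer iteration, and $d=\Delta e$.

## III. Convergence Analysis

Lemma III.1 reduces the inner loop to one partially implicit step, and Lemma III.2 derives a contraction from it. Lemmas III.3 and III.4 supply the two sides of the threshold. The four theorems then follow.

Fix an orthonormal eigenbasis of $B$ and call each basis vector a *mode*. Within a mode with eigenvalue $b$, the letters $e,v,G,g,d$ denote scalar coordinates. Norms refer to full vectors, and unlabelled sums run over modes. If $b=0$, then $v=0$ and we read $v^2/b$ as zero. The inequalities (3) are used only after summing over modes. Constants in $O(\cdot)$ are absolute unless stated otherwise.

**Lemma III.1.** *In each mode and iteration there are $c\in[\tau_k/(1+\tau_kb),\tau_k]$ and $\vartheta\in[0,1]$, with $(1-\vartheta)^2\tau_kb\le2/3$, such that, with $\hat e=e+\vartheta d$,*

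$$d=-c(G+v+be)=-\tau_k(G+v+b\hat e),\tag{4}$$

$$\frac{\Delta(e^2)}{\tau_k}+\frac{\Delta(v^2)}{\theta_kb}\le-2e^+G-b\hat e^2-\Big(\frac1{\tau_k}-(1-\vartheta)^2b\Big)d^2,\tag{5}$$

$$\Delta(ev)=\theta_kb(e^+)^2+vd.\tag{6}$$

*In particular, the coefficient in parentheses in (5) is at least $1/(3\tau_k)$.*

*Proof.* Write $T=T_k$ and $w=1-\alpha b\in[1/2,1]$. Each inner step multiplies the residual, initially $G+v+be$, by $w$. This gives the first equality in (4), with

$$c=\alpha\sum_{t<T}w^t\in[\tau_kw^T,\tau_k].$$

If $b=0$, take $\vartheta=0$. Otherwise define $\vartheta\ge0$ by $1/c=1/\tau_k+\vartheta b$, which gives the second equality. Since $bc=1-w^T$,

$$(1-\vartheta)\tau_kb=1-\tau_kw^T/c\in[0,1-w^T].$$

Thus $\vartheta\le1$, which yields the lower bound on $c$. By Cauchy–Schwarz,

$$(1-\vartheta)^2\tau_kb\le\frac{(1-w^T)^2}{T(1-w)}\le(1-w)\sum_{t<T}w^{2t}\le\frac1{1+w}\le\frac23.$$

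Using $\Delta(e^2)=2e^+d-d^2$ and $v^+=v+\theta_kbe^+$, the left side of (5) equals

$$-2e^+G-d^2/\tau_k+b\big(\theta_k(e^+)^2-2e^+\hat e\big).$$

Now use $\theta_k\le1$ and $(e^+)^2-2e^+\hat e=(1-\vartheta)^2d^2-\hat e^2$. Identity (6) follows from $\Delta(ev)=e^+\Delta v+vd$. ∎

**Lemma III.2.** *Let $0<\ell\le1/(7L)$ and define*

$$W_\ell=\sum\Big(\frac{e^2}{\ell}+\frac{v^2}{b}+\frac{ev}{16(1+\ell b)}\Big).$$

*Then $W_\ell$ lies between $63/64$ and $65/64$ times $\sum(e^2/\ell+v^2/b)$. If $\tau_k=\theta_k\ell$, then*

$$\Delta W_\ell\le-\frac{\tau_k\sigma}{40}W_\ell-\theta_k\Big(\frac m2\|e\|^2+\frac{\|d\|^2}{12\tau_k}\Big).\tag{7}$$

*Proof.* The first claim follows from $|ev|\le\frac12\sqrt{\ell b}\,(e^2/\ell+v^2/b)$.

Multiply (5) by $\theta_k$ and use $-2dG\le d^2/(6\tau_k)+6\ell G^2$ to get

$$\Delta\Big(\frac{e^2}\ell+\frac{v^2}b\Big)\le\theta_k\Big(-2eG+6\ell G^2-b\hat e^2-\frac{d^2}{6\tau_k}\Big).$$

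Lemma III.1 also gives

$$b(e^+)^2\le2b\hat e^2+\frac{4d^2}{3\tau_k},\qquad vd\le\theta_k\ell\Big(-\frac{v^2}2+G^2+b^2\hat e^2\Big).$$

Insert these bounds in (6), divide by $16(1+\ell b)$, and add. The total coefficient of $\hat e^2$ is nonpositive, so

$$\Delta W_\ell\le\theta_k\Big(-2e'G+7\ell\|G\|^2-\frac{\|d\|^2}{12\tau_k}-\sum\frac{\ell b}{32(1+\ell b)}\frac{v^2}b\Big).$$

By (3), the first two terms sum to at most $-m\|e\|^2$. For $b>0$ we have $\ell b/(1+\ell b)\ge7\ell\sigma/8$. Hence half of $m\|e\|^2$, together with the last sum, is at least

$$\frac{7\ell\sigma}{256}\sum\Big(\frac{e^2}{\ell}+\frac{v^2}{b}\Big)\ge\frac{\ell\sigma}{40}W_\ell.\qquad∎$$

The next lemma shows what happens when $\tau_k/\theta_k$ is not constant. We use the following consequence of the Berger–Wang theorem [17]: if products of matrices from a finite set grow exponentially in norm along some sequence, then some finite product has spectral radius greater than one.

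**Lemma III.3.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $(T_j,\theta_j)$, $j=1,2$, be two settings, and suppose that $\ell_j=\alpha T_j/\theta_j$ satisfy $\ell_1<\ell_2$. For an eigenvalue $b>0$ of $B$, put $\zeta_j=(m+b)\sqrt{\ell_j/b}$. If $\zeta_2\le c_1$ and*

$$\ln\frac{\ell_2}{\ell_1}>\frac\pi2(\zeta_1+\zeta_2)+C_1\zeta_2^2,\tag{8}$$

*then $x^k$ is unbounded for some periodic sequence of these settings, some $x^0$, and some objectives $f_i(x)=\frac m2(x-a_i)^2$.*

*Proof.* Take $x^0$ and $a$ to be multiples of an eigenvector for $b$. Then $x^*=0$, only this mode is active, and any initial pair $z=(e,v)$ can be obtained.

Put $h=m+b$ and $\zeta=\zeta_2$. For either setting, write $\tau=\alpha T$, $p=\theta b$ and $D=1-ch$. Then

$$z^+=Mz,\qquad M=\begin{pmatrix}D&-c\\pD&1-pc\end{pmatrix},\qquad\det M=D.$$

The quadratic form

$$N(z)=c^{-1}\det[z,Mz]=qe^2+(h-p)ev+v^2,\qquad q=pD/c,$$

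satisfies $N(Mz)=DN(z)$. Since $\tau h\le\zeta^2$, we have

$$c=\tau(1+O(\zeta^2)),\qquad q=\frac b\ell(1+O(\zeta^2)),\qquad\frac{h-p}{\sqrt q}=O(\zeta).$$

For small $c_1$, the form $N$ is therefore positive definite, and

$$N(z)\ge(1-O(\zeta^2))\max\{qe^2,v^2\}.\tag{9}$$

In the Euclidean geometry defined by $N$, each coordinate quadrant has angle $\pi/2+O(\zeta)$, and $M/\sqrt D$ is a counterclockwise rotation. Its angle $\phi$ is acute because $\operatorname{tr}M>0$, and

$$\sin\phi=c\sqrt{\big(q-(h-p)^2/4\big)/D}.$$

Thus $\phi=\sqrt{\theta\tau b}\,(1+O(\zeta^2))=O(\zeta)$. Leaving a quadrant takes at most $(\pi/2+O(\zeta))/\phi+1$ iterations. Since $-\ln D=\tau h(1+O(\zeta^2))$, doing so with setting $j$ decreases $\ln N_j$ by at most $\pi\zeta_j/2+O(\zeta^2)$.

Use setting 1 in $\{e>0,v\ge0\}$ and its negative, and setting 2 in the other two quadrants. There are two kinds of switch.

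- On switching from 1 to 2, the state is within $N_1$-angle $O(\zeta)$ of the $v$-axis, so $N_1=v^2(1+O(\zeta^2))$. By (9), $N_2\ge(1-O(\zeta^2))N_1$.
- On switching from 2 to 1, we similarly have $N_2=q_2e^2(1+O(\zeta^2))$. By (9), $N_1\ge(1-O(\zeta^2))(\ell_2/\ell_1)N_2$.

Each half-turn therefore increases $\ln N_1$ by at least

$$\ln(\ell_2/\ell_1)-\tfrac\pi2(\zeta_1+\zeta_2)-O(\zeta^2),$$

which is positive for large $C_1$. Half-turns have bounded length, so the state grows exponentially.

By [17], some finite product of the two matrices has spectral radius greater than one. Repeating it gives a periodic schedule with an unbounded real orbit. Finally, $v=-d/c-he$, so $e$ itself is unbounded. ∎

For the original dual step $\theta_k\equiv1$ and counts $T_k\in[T_1,T_2]$, define

$$\tau=\frac{2\alpha T_1T_2}{T_1+T_2},\qquad\varepsilon=\frac{T_2-T_1}{T_2+T_1},\qquad\varepsilon_*=\frac\pi2(m+\mu)\sqrt{\frac\tau\mu}.\tag{10}$$

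Then $1/\tau_k=(1+\delta_k)/\tau$ with $|\delta_k|\le\varepsilon$. Also $\varepsilon_*\le\pi\sqrt{\tau\mu}$, and $\varepsilon_*=\pi\sqrt{\tau m}$ when $s\le m$.

The next lemma gives each mode its own Lyapunov function. The coefficient of $eg$ is the same in all modes, which will let us apply (3) to the sum.

**Lemma III.4.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\theta_k\equiv1$, $T_k\in[T_1,T_2]$ and $0<\eta\le1$. Suppose that $\sqrt{\tau\mu}\le c_0\eta$ and $\varepsilon\le(1-\eta)\varepsilon_*$. Put $V=e^2/\tau+v^2/b$. Then each mode has a function $U(e,v)$, independent of $k$, such that $V/2\le U\le2V$ and*

$$\Delta U\le-2\frac{\tau_k}\tau eg+\frac{C_0}\eta\tau g^2-c_0\eta\tau\sigma V.\tag{11}$$

*Proof.* Write $r=\tau_k/\tau=1+O(\varepsilon)$ and $\gamma=\sqrt\tau\,g$. By (5),

$$\Delta V\le\frac\varepsilon\tau|\Delta(e^2)|-2e^+G-b\hat e^2-\Big(\frac1{\tau_k}-(1-\vartheta)^2b\Big)d^2.\tag{12}$$

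We distinguish three cases, taking $c_0$ sufficiently small in each.

*Case 1: $b=0$.* Here $d=-\tau_kG$, so

$$\Delta V=r(-2eg-2me^2+\tau_kG^2).$$

Since $G^2\le2m^2e^2+2g^2$, inequality (11) holds with $U=V$.

*Case 2: $b\ge120\mu$ or $0<b\le m/120$.* Set

$$S=(m+b)\hat e^2+d^2/\tau,\qquad E=\sqrt{\tau\mu}\,S+\sqrt S\,|\gamma|.$$

Both $e$ and $e^+$ are within $|d|$ of $\hat e$. Moreover $\mu\le m+b$ and $\varepsilon\le\pi\sqrt{\tau\mu}$. Consequently, each of

$$m|\hat ed|,\quad md^2,\quad\varepsilon d^2/\tau,\quad|dg|,\quad\varepsilon|eg|$$

is $O(E)$. Thus (12) gives

$$\Delta V\le-2reg-(2m+b)\hat e^2-\frac{d^2}{3\tau}+2\pi\sqrt{\frac\mu\tau}\,|\hat ed|+O(E).\tag{13}$$

If $b\ge120\mu$, the term containing $|\hat ed|$ is at most $b\hat e^2/2+d^2/(6\tau)$. Take $U=V$.

If $0<b\le m/120$, then $\mu=m$, and that term is at most $m\hat e^2+10d^2/\tau$. Take $U=V+10ev$, noting that $|10ev|\le5\sqrt{\tau b}\,V\le V/2$. By (4) and (6),

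$$\Delta(ev)=b(e^+)^2-\frac{d^2}{\tau_k}-d(G+b\hat e)=b\hat e^2-\frac{d^2}\tau+O(E).$$

In both situations we obtain

$$\Delta U\le-2reg-S/6+O(E)\le-2reg-S/10+O(\gamma^2).$$

Finally, $v=-d/\tau_k-me-g-b\hat e$ and $\sigma\le\min\{m,b\}$ imply $\tau\sigma V=O(S+\gamma^2)$. This proves (11).

*Case 3: all remaining modes.* These satisfy $\mu/120\le b\le120\mu$. Set

$$\omega=\sqrt{\tau b},\qquad X=e/\sqrt\tau,\qquad Y=v/\sqrt b.$$

Then $V=X^2+Y^2$, $\varepsilon=O(\omega)$, $\tau m=O(\omega^2)$ and $c/\tau=1+O(\omega)$. The iteration reads

$$\Delta X=-\frac c\tau\big(\omega Y+(\tau m+\omega^2)X+\gamma\big),\qquad\Delta Y=\omega(X+\Delta X),$$

and hence

$$(\Delta X,\Delta Y)=\omega(-Y,X)+O(\omega^2\sqrt V+|\gamma|).\tag{14}$$

Now put $E=\omega^3V+\omega\sqrt V|\gamma|+\gamma^2$. Up to $O(E)$, the four terms on the right of (12) are

$$2\varepsilon\omega|XY|,\qquad-2reg-2\tau mX^2,\qquad-\omega^2X^2,\qquad-\omega^2Y^2.$$

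Writing $(X,Y)=\sqrt V(\cos\varphi,\sin\varphi)$, we get

$$\Delta V\le-2reg+VF(\varphi)+O(E),\qquad F(\varphi)=\varepsilon\omega|\sin2\varphi|-2\tau m\cos^2\varphi-\omega^2.$$

The function $(m+b)/\sqrt b$ is minimized over $b\ge s$ at $b=\mu$. Therefore the mean of $F$ over a period satisfies

$$\bar F=\frac2\pi\varepsilon\omega-\tau(m+b)\le-\eta\tau(m+b).$$

Define

$$\psi(\varphi)=\frac1\omega\int_0^\varphi(\bar F-F(t))\,dt,\qquad P(X,Y)=V\psi(\varphi),\qquad U=V+P.$$

The function $\psi$ is periodic. Its supremum norm, that of its derivative, and the Lipschitz constant of its derivative are all $O(\omega)$. Thus $|P|\le V/2$. Since $P$ is homogeneous of degree two, its gradient vanishes at the origin and is $O(\omega)$-Lipschitz on $\mathbb R^2$. Taylor's formula and (14) give

$$\Delta P=\omega V\frac{d\psi}{d\varphi}+O(E)=V(\bar F-F(\varphi))+O(E).$$

It follows that

$$\Delta U\le-2reg-\eta\tau(m+b)V+O(E).$$

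Since $\omega\le\sqrt{120}\,c_0\eta$, Young's inequality bounds the last term by $\eta\omega^2V/2+O(\gamma^2/\eta)$. This proves (11). ∎

**Theorem III.5 (Sharp threshold).** *There are absolute constants $c_2,C>0$ such that the following holds. Let $\theta_k\equiv1$, use the notation (10), and let $\eta$ satisfy*

$$C\big(\alpha T_2L+\sqrt{\alpha T_2\mu}\big)\le\eta\le1.$$

*(a) If $\varepsilon\le(1-\eta)\varepsilon_*$, then for every objective and every schedule in $[T_1,T_2]$,*

$$\|x^k-x^*\|^2\le4(1-c_2\eta\tau\sigma)^k\big(\|x^0-x^*\|^2+\tau\|y^*\|^2/s\big).$$

*(b) Suppose that $\mu$ is an eigenvalue of $B$, as is automatic when $s\ge m$. If $\varepsilon\ge(1+\eta)\varepsilon_*$, then $x^k$ is unbounded for some periodic schedule in $\{T_1,T_2\}$, some quadratic objectives of curvature $m$, and some $x^0$.*

*Proof.* For (a), take $C\ge\max\{C_0,1/c_0\}$ and sum (11) over the modes. Since $\tau_k/\tau\ge1/2$, inequality (3) gives

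$$-2\frac{\tau_k}\tau e'g+\frac{C_0\tau}\eta\|g\|^2\le\Big(-\frac1L+\frac{C_0\tau}\eta\Big)\|g\|^2\le0.$$

Hence $\sum U$ contracts by the factor $1-c_0\eta\tau\sigma/2$. The bound follows from $V/2\le U\le2V$.

For (b), apply Lemma III.3 with $b=\mu$, $\ell_1=\tau/(1+\varepsilon)$ and $\ell_2=\tau/(1-\varepsilon)$. We have $\zeta_2\le2\eta/C$, and the left side of (8) is at least $2\varepsilon$. If $\varepsilon\ge1/2$, then (8) holds for large $C$.

If $\varepsilon<1/2$, the right side of (8) is at most $2\varepsilon_*(1+\varepsilon^2)+O(\varepsilon_*^2)$. It thus suffices that

$$\varepsilon(1-\varepsilon_*)>\varepsilon_*(1+O(\varepsilon_*)).$$

This holds for large $C$, because $\varepsilon\ge(1+\eta)\varepsilon_*$ and $\varepsilon_*\le\pi\eta/C$. ∎

We next let each agent have its own count. Agent $i$ performs the inner update during the first $T_{i,k}$ rounds of iteration $k$, and then holds its value until the dual update.

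**Theorem III.6 (Agent-dependent counts).** *Let $\theta_k\equiv1$ and $\ell=\alpha T_1\le1/(7L)$, and suppose that*

$$\nu:=\frac{T_2-T_1}{T_1}\le\frac{\sqrt{\ell m}}{25}.$$

*For arbitrary counts $T_{i,k}\in[T_1,T_2]$, we have $W_\ell^{k+1}\le(1-\ell\sigma/40)W_\ell^k$.*

*Proof.* Let $\tilde e=e+d$ and $\tilde v=v+B\tilde e$ be the errors that would result if all agents stopped after $T_1$ rounds. The actual errors are $\tilde e+p$ and $\tilde v+Bp$ for some vector $p$.

The inner residual after $T_1$ rounds is $u=G+\tilde v$. In each mode it equals $-(1-\alpha b)^{T_1}d/c$, so $\|u\|\le\|d\|/\ell$.

The remaining rounds are gradient steps on subsets of the coordinates of

$$\Phi(p)=u'p+\tfrac12p'Bp,$$

starting at zero. By Assumption 2, a step with displacement $\xi$ decreases $\Phi$ by at least $3\|\xi\|^2/(4\alpha)$. There are at most $\nu T_1$ such steps, so Cauchy–Schwarz gives

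$$\|p\|^2\le-\tfrac43\nu\ell\,\Phi(p)\le\tfrac43\nu\ell\|u\|\|p\|.$$

Thus $\Phi(p)\le0$ and $\|p\|\le\frac43\nu\|d\|$.

With $K=\frac1{16}(I+\ell B)^{-1}$, the extra rounds change $W_\ell$ by

$$\frac{2\tilde e'p+\|p\|^2}\ell+2\Phi(p)-2G'p+p'K(u-G)+(\tilde e+p)'KBp.$$

We have $\|K\|\le1/16$, $\|KB\|\le1/(16\ell)$ and $\ell\|G\|\le\|e\|/7$. The change is therefore at most

$$\frac{3\|p\|}\ell(\|e\|+\|d\|)\le\frac m2\|e\|^2+\Big(\frac{8\nu^2}{\ell m}+4\nu\Big)\frac{\|d\|^2}\ell.$$

The coefficient in parentheses is less than $1/12$. The last term of (7), applied to the iteration with $T_1$ rounds, absorbs this change. ∎

We return to common counts and let the dual stepsize respond to them.

**Theorem III.7 (The proportional rule).**

*(a) Let $\alpha\bar TL\le1/7$ and $\theta_k=T_k/\bar T$. For every schedule with $1\le T_k\le\bar T$,*

$$W_{\alpha\bar T}^k\le\exp\Big(-\frac{\alpha\sigma}{40}\sum_{j<k}T_j\Big)W_{\alpha\bar T}^0.$$

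*(b) Fix $B$, $m$, $L$, a finite set $\mathcal T$ of counts, and a rule $\theta_k=\theta(T_k)\in(0,1]$. If $\theta(T)/T$ is constant on $\mathcal T$, then for all sufficiently small $\alpha$ the method converges for every objective and every schedule in $\mathcal T$. Otherwise, for all sufficiently small $\alpha$, some periodic schedule diverges on quadratic objectives.*

*Proof.* Part (a) is Lemma III.2 with $\ell=\alpha\bar T$. It also proves the first assertion of (b), with $\bar T=T/\theta(T)$.

If $\theta(T)/T$ is not constant, choose two counts with $\ell_1<\ell_2$ and any eigenvalue $b>0$. The left side of (8) is positive and independent of $\alpha$. The quantities $\zeta_1,\zeta_2$ tend to zero with $\alpha$, so Lemma III.3 applies. ∎

The destabilizing schedules keep time with an oscillation of the iterates. Independent random counts cannot do so, and their threshold does not shrink with the stepsize.

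**Theorem III.8 (Random counts).** *Fix $B$, $m$ and $L$. Let $\theta_k\equiv1$, and let the $T_k$ be independent with a fixed common law of finite support. If*

$$\frac{\operatorname{Var}T_k}{(\mathbb ET_k)^2}<2+\frac{2m}\rho,$$

*then for all sufficiently small $\alpha$ and every objective, $\mathbb E\|x^k-x^*\|^2$ converges linearly to zero. If the reverse strict inequality holds, then for all sufficiently small $\alpha$ this expectation is unbounded for some quadratic instance.*

*Proof.* Constants in this proof may depend on $B,m,L$ and the law. Put $\ell=\alpha\mathbb ET_k$, $r=\tau_k/\ell$ and $R=\mathbb Er^2$. Define

$$X=e/\sqrt\ell,\quad Y=v/\sqrt b,\quad\omega=\sqrt{\ell b},\quad\Gamma=\sqrt\ell\,G,\quad Q=\sum(X^2+Y^2),$$

with $Y=0$ if $b=0$. Then $|\Gamma|\le\ell L\sqrt Q$, and Lemma III.1 gives

$$\Delta X=-r(\omega Y+\Gamma+\omega^2X)+O(\alpha^{3/2}\sqrt Q),\qquad\Delta Y=\omega(X+\Delta X).$$

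For a fixed number $a$, let $H=Q+a\sum\omega XY=(1+O(\sqrt\alpha))Q$. Expanding, and using $\mathbb Er=1$, gives the conditional expectation

$$\mathbb E_k\Delta H=-2e'G-\ell\sum b\big[(1-a)X^2+(2+a-R)Y^2\big]+O(\alpha^{3/2}Q).\tag{15}$$

The stated inequality is $R<3+2m/\rho$. Under it, choose $R-2<a<1+2m/\rho$. Since $e'G\ge\ell m\sum X^2$, the leading terms of (15) are at most $-c_3\alpha Q$ for some $c_3>0$. Thus $\mathbb EH$ contracts for small $\alpha$.

Under the reverse inequality, take the quadratic instance of Lemma III.3 in the mode $b=\rho$, with a nonzero initial state. Choose $1+2m/\rho<a<R-2$. Now $G=me$, and the leading terms are at least $c_4\alpha Q$ for some $c_4>0$. Hence $\mathbb EH$ grows geometrically. As $v=-d/c-(m+b)e$, the sequence $\mathbb Ee^2$ cannot stay bounded. ∎

**Remark 1.** The proportional rule needs $T_k$ only after the inner loop has ended. Take $\alpha=1/(7L\bar T)$ and choose $\beta$ so that $\alpha\rho=1/2$. Theorem III.7(a) then reduces the error by a factor $\epsilon$ within

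$$O\big((\kappa\bar T+\chi)\log(1/\epsilon)\big)$$

inner rounds, however these rounds are divided among the iterations. For $\bar T=1$ this is the order obtained in [6].

**Remark 2.** Lemmas III.1–III.4 remain valid if $\alpha$ varies as well, subject to Assumption 2. They use it only through $\tau_k=\alpha_kT_k$ and the bounds on $c$ and $\vartheta$. Taking $T_k\equiv1$, Theorem III.5 also gives the threshold for a primal stepsize varying in $[\alpha_1,\alpha_2]$ in the primal-dual form of EXTRA, with $\alpha_j$ in place of $\alpha T_j$.

## IV. Illustrative Examples

The following examples are consequences of the results above; no simulations are used.

*The stepsizes of [1].* The convergence theorem of [1] requires $\rho<2m$ and an upper bound on $\alpha$. Every sufficiently small $\alpha$ meets that bound for both $T=1$ and $T=2$. Theorem III.7(b) therefore gives, on every network, two certified linearly convergent iterations that diverge when switched periodically.

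The same bound implies $\alpha T<2m/L^2$. If $m$ is an eigenvalue of $B$, then throughout this range $\varepsilon_*<\sqrt2\pi/\kappa$, and one may take $\eta=O(1/\kappa)$. For large $\kappa$, switching between $T$ and $T+1$ can thus diverge whenever $2T+1\le\kappa/5$.

*Larger stepsizes on a ring.* Consider a ring with an even number of agents. Let $\alpha\rho=1/2$, let $\alpha TL$ be a small fixed constant, and suppose that $T/\chi$ is below a small constant. Then

$$\varepsilon_*=\Theta\Big(\sqrt{1/\kappa+T/\chi}\Big).$$

The eigenvalues of $B$ are $\rho\sin^2(\pi j/n)$, so one of them is within a factor of four of $\mu$. Lemma III.3 and Theorem III.5(a) therefore match up to constants.

A variation of one round has $\varepsilon=1/(2T+1)$. It can cause divergence when $T$ is below a constant multiple of

$$\min\{\kappa^{1/2},\chi^{1/3}\},$$

and it is safe when $T$ is above a larger constant multiple of this quantity.

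## V. Final Remarks

We determined how much the inner loop of the method in [1] may vary when $B=\beta A'A$. With a fixed dual stepsize, the tolerance over all networks is $\pi\sqrt{\alpha Tm}$ to leading order, so reducing the primal stepsize makes the method less robust. Scaling the dual stepsize by the number of completed rounds removes the restriction.

The exact constant is established for common counts, with relative error $O(\alpha T_2L+\sqrt{\alpha T_2\mu})$. For agent-dependent counts, Theorems III.5(b) and III.6 determine only the order of the tolerance over all networks. The exact constant in that case, a repair for large differences between agents, and augmentation matrices that do not commute with $A'A$ remain open.
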